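\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\begin{frontmatter}

\title{Parallel Dynamic Asymmetric Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With dynamic asymmetric communication, a server that does not know the
distribution of $m$ clients' messages can collect them at close to their
empirical entropy $H$, one client at a time.  We ask how many rounds it needs
if it talks to the clients in parallel.  Suppose there are $n \leq m$ possible
messages, the server's transmissions are free, the clients' replies are
self-delimiting and errors are forbidden.  We show that
$\max (0, \log^* n - \log^* (m / n)) \pm O (1)$ rounds are necessary and
sufficient for a randomized protocol to use $H + O (1)$ expected bits per
message on every input.  For $m = n$ and any fixed $r \geq 2$, the optimal
worst-case excess over $H$ with $r$ rounds is $(1 \pm o (1)) \log^{(r)} n$
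for randomized protocols, where $\log^{(r)}$ is the $r$-times iterated
logarithm, and $(\log n) / r \pm O (\log \log n)$ for deterministic ones.
\end{abstract}

\begin{keyword}
Data compression; asymmetric communication; round complexity.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

When a link is much faster downstream than upstream, it pays for a server to
tell its clients how to compress what they send.  Adler and Maggs~\cite{AM01}
showed how to do this when the server knows the messages' distribution.
Gagie~\cite{Gag05} removed that assumption by having the server run a dynamic
compression algorithm and show each client the top of the current code-tree.
His protocols take one round per message, which he pointed out is valuable
when latency is high.  However, a server that knows the distribution can help
all its clients at once, whereas Gagie's server needs each client's reply to
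build the next client's code-tree.  If $m$ clients are waiting, then it takes
$m$ rounds.  We ask how many of these rounds are really needed, and find the
answer is an iterated logarithm.

Suppose client $i$ holds a message $s_i$ from a set of size $n$, and
$S = s_1, \ldots, s_m$ is arbitrary.  Let $f_i$ be the number of clients
holding $s_i$, so the empirical entropy of $S$ is
\[H = \frac{1}{m} \sum_{i = 1}^m \log \frac{m}{f_i}\ .\]
In a round, the server sends a string of any length to each client, and then
the clients reply simultaneously.  They may run different programs but cannot
hear each other.  Replies are self-delimiting: given the conversation with a
client so far, the replies it might make next form a prefix-free set.  A client
that is not asked anything makes the empty reply.  With a deterministic
$r$-round protocol, the server always knows $S$ after $r$ rounds.  A randomized
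$r$-round protocol is a distribution over deterministic ones, so it never errs
and never takes extra rounds.  A protocol's \emph{redundancy} is the maximum,
over all $S$, of the expected number of bits the clients send per message minus
$H$.  Logarithms are binary, $\lambda_j = \log^{(j)} n$ is the result of
applying the logarithm $j$ times to $n$, and $\log^* x$ is the least $j \geq 0$
with $\log^{(j)} x \leq 1$.

For $m \geq n$, Gagie's conversion of dynamic Shannon coding~\cite{Gag07} has
constant redundancy.  In Section~\ref{sampling} we obtain constant redundancy
in $\log^* n + O (1)$ rounds, with each client still replying only once, and
give a corresponding protocol for $m < n$.  In Section~\ref{hiding} we prove
our main result: for all $m \geq n$ our number of rounds is optimal to within
an additive constant, even among protocols that question every client in every
round.  In Section~\ref{decoding} we determine the redundancy of deterministic
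protocols for $m \geq n$ to within $O (\log \log n)$; they need
$\Omega (\log n / \log \log n)$ rounds to make it constant.
Table~\ref{results} shows the bounds for $m = n$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c|c}
Reference & Randomized & Redundancy & Rounds\\ \hline
\cite{Gag05,Gag07} & no & $O (1)$ & $n$\\
Theorem~\ref{upper} & yes & $\leq \log^{(r)} n + 8$ & $r$\\
Theorem~\ref{lower} & yes & $\geq \log^{(r)} n - 10 \log^{(r + 1)} n$ & $r$\\
Corollary~\ref{rounds} & yes & $O (1)$ & $\log^* n \pm O (1)$\\
Theorem~\ref{deterministic} & no & $(\log n) / r \pm O (\log \log n)$ & $r$
\end{tabular}
\end{center}
\caption{Bounds for collecting messages from $n$ clients when there are $n$
possible messages and nothing is known about their distribution.  Rounds are
counted for the whole sequence.  In the second and third rows, $r \geq 2$ and
$\log^{(r)} n$ is at least a sufficiently large constant.  The last two rows
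are both upper and lower bounds.}
\label{results}
\end{table}

The closest earlier work on many clients assumes the server knows the joint
distribution of $S$.  Adler~\cite{Adl05} showed that $O (\log m)$ expected
rounds then suffice for the clients to send a constant multiple of the joint
entropy plus $O (m)$ bits, and Adler, Demaine, Harvey and
P\v{a}tra\c{s}cu~\cite{ADHP06} proved an $\Omega (\log m / \log \log m)$ lower
bound.  Those results concern arbitrary correlations and constant factors,
whereas ours concern empirical entropy and additive terms.  Ghazi, Haramaty,
Kamath and Sudan~\cite{GHKS17} studied players who learn an unknown
distribution by talking in pairs, also up to constant factors.  In data
compression, updates to the code have been delayed to save
time~\cite{KN09,Gag21}.  For example, the algorithm in~\cite{Gag21} rebuilds
its code after every $\lceil n \log m \rceil$ characters and has constant
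redundancy when $n = o (\sqrt{m} / \log m)$; as a protocol, it takes about
$m / (n \log m)$ rounds.  Tight bounds involving $\log^*$ are known for other
problems, such as parallel load balancing~\cite{LW11} and sparse set
disjointness~\cite{ST13}, and we borrow from them the idea of a schedule that
grows like a tower of exponentials.  We know of no earlier lower bound on the
number of rounds for our problem.

\section{Sampling and parallel communication}
\label{sampling}

The obvious way to save rounds is to divide the clients into $r$ batches and
rebuild the code-tree only between batches.  This fails if it is done
deterministically.  To see why, give all the clients in each batch a common
message chosen uniformly at random.  Every codeword has expected length at
least $\log n$, although $H \leq \log r$.

Random batches work much better.  After hearing from a fraction $p$ of the
clients, the server has a code that wastes only about $\log (1 / p)$ bits per
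message.  It can therefore afford to use that code with a fraction of about
$1 / \log (1 / p)$ of the clients.

\begin{thm}
\label{upper}
Let $m \geq n \geq 2$ and $r \geq 2$, with $\log^{(r - 1)} n \geq 1$.  There is
a randomized $r$-round protocol, in which each client replies once, with
redundancy at most
\[\log \left( 1 + \frac{n}{m} \log^{(r - 1)} n \right) + 7\ .\]
\end{thm}

\begin{pf}
Let $p_0 = 0$, let $p_j = 1 / \lambda_j^2$ for $1 \leq j \leq r - 2$, let
$p_{r - 1} = 1 / \lambda_{r - 1}$ and let $p_r = 1$.  The server assigns each
client independently to round $j$ with probability $p_j - p_{j - 1}$.  Suppose
that before round $j$ it has received $M$ messages, of which $c (x)$ are equal
to $x$.  It sends the clients assigned to round $j$ a Shannon code in which
$x$'s codeword has length $\lceil \log ((M + n) / (c (x) + 1)) \rceil$, and
they reply with their codewords.

If client $i$ is assigned to round 1, then it sends at most $\lambda_1 + 1$
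bits.  Suppose it is assigned to round $j \geq 2$, and let $p = p_{j - 1}$.  We
use the standard analysis of the add-one estimator.  The count $c (s_i)$ is
binomial with parameters $f_i - 1$ and $p$, so
\[\Ex \left[ \frac{1}{c (s_i) + 1} \right]
= \frac{1 - (1 - p)^{f_i}}{p f_i}
\leq \frac{1}{p f_i}\ .\]
Also, $\Ex [M] \leq p m$.  By Jensen's Inequality, the expected length of the
reply is at most
\[1 + \log (p m + n) + \log \frac{1}{p f_i}
= 1 + \log \frac{m}{f_i} + \log \left( 1 + \frac{n}{p m} \right)\ .\]
For $j = r$, the last term is the logarithm in the statement of the theorem.
For $2 \leq j < r$, it is at most
$\log (1 + \lambda_{j - 1}^2) \leq 3 \lambda_j$.  Thus, the rounds before the
last contribute at most
\[\sum_{j = 1}^{r - 1} 3 p_j \lambda_j
= 3 + \sum_{j = 1}^{r - 2} \frac{3}{\lambda_j}
\leq 6\]
to client $i$'s expected excess over $1 + \log (m / f_i)$, because
$\lambda_j \geq 2^{r - 1 - j}$ for $j \leq r - 2$.  Averaging over $i$
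completes the proof.
\qed
\end{pf}

With $r = \max (2, \log^* n)$ we have $1 \leq \lambda_{r - 1} \leq 2$, so the
redundancy is less than 9.  Since each client just receives a code-tree and
returns a codeword, Gagie's truncation~\cite{Gag05} still applies.  For any
$k \geq 1$, it reduces what the server sends to $O (n^{1 / k} \log n)$ bits per
client and turns a $b$-bit reply into one of at most $k b + 2$ bits, without
adding any rounds.

When $m < n$, the clients must also pay to say which messages occur.  If $S$
contains $d$ distinct messages, then at least
$\binom{n}{d} 2^{m H} e^{- m}$ sequences have the same multiset of frequencies
as $S$.  Storing one of them therefore takes $m H + d \log (n / m) - O (m)$
bits on average.  We can match this bound by hashing, and resolving collisions
on a schedule like that of Sa\u{g}lam and Tardos~\cite{ST13}.

\begin{thm}
\label{large}
Let $n \geq m \geq 2$.  There is a randomized protocol with
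$3 \log^* n + O (1)$ rounds in which, for every $S$ containing $d$ distinct
messages, the clients are expected to send at most
$m H + d \log (n / m) + O (m)$ bits in total.
\end{thm}

\begin{pf}
Let $\mu = \lfloor \log m \rfloor$.  View the messages as elements of the field
of order $2^{\lceil \log n \rceil}$.  The server announces a random non-zero
element $z$, and we call the binary representation of $z x$ the name of $x$.
Distinct messages have distinct names, which agree in their first $t$ bits with
probability at most $2^{- t}$.  Below, requests for bits past the end of a name
are ignored.

The names' $\mu$-bit prefixes have empirical entropy at most $H$ and come from
a set of size at most $m$.  The server collects them with Theorem~\ref{upper},
using $\log^* m + O (1)$ rounds and at most $m (H + 9)$ expected bits.  In the
next round it asks every client for 8 more bits.

Let $v_1 = 8$ and $v_{t + 1} = 2^{v_t / 2}$.  The rest of the protocol is
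divided into stages of two rounds.  Initially all clients are active, and at
the start of stage $t$ the server knows the first $\mu + v_t$ bits of each
active client's name.  For each such prefix it picks one active client, which
sends the rest of its name and retires.  It then shows that name to the other
active clients with the same prefix.  Those that have the same name reply 1 and
retire.  The others reply 0 and extend their prefixes to length
$\mu + v_{t + 1}$.  Everyone retires once $\mu + v_t \geq \log n$, which takes
at most $\log^* n$ stages because $v_{t + 1} / 4 \geq 2^{v_t / 4}$.

Clients with the same message retire in the same stage, so at most $d$ clients
are ever picked, and each completes its name with at most $\log (n / m) + 2$
bits.  A client replies 0 in stage $t$ only if its name shares $\mu + v_t$
leading bits with that of a different message in $S$, which has probability at
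most $m 2^{- \mu - v_t} \leq 2^{1 - v_t}$.  Thus, the other replies during the
stages cost at most $1 + \sum_t 2^{1 - v_t} (1 + 2^{v_t / 2}) = O (1)$ expected
bits per client.
\qed
\end{pf}

\section{Indistinguishability and parallel communication}
\label{hiding}

A general protocol has options that sampling does not use.  It can ask every
client for part of its message, pool those parts to guess which messages are
popular, and choose its next questions accordingly.  We now show that this
saves at most a constant number of rounds.

We need two standard facts about the first $j$ rounds of a deterministic
protocol.  First, the sequences that produce a given transcript form a product
$A_1 \times \cdots \times A_m$, because each reply depends only on one message
and the earlier transcript.  We call $A_i$ client $i$'s \emph{cell}.  Second,
if we fix all the messages except $s_i$, then client $i$'s possible cells
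partition the set of messages, and its concatenated replies form a prefix-free
code for those cells.  This is because two such runs are identical until client
$i$ gives two different replies from the same prefix-free set.  After the last
round, every cell is a single message.

The following lemma says that if a client with a random message rarely sends
nearly $\log n$ bits, then the server cannot tell whether that message is
popular.  We write $U$ for the uniform distribution on the messages and
$\delta_y$ for the distribution concentrated on $y$, and we measure relative
entropy in nats.

\begin{lem}
\label{popular}
Let $m \geq n \geq 2$, $0 < w \leq 1$, $0 < q \leq w / 2$, $a \geq 0$ and
$b \geq 1$.  Let $R$ be a distribution giving every message probability at
least $w / n$.  Choose a client $I$ and a message $Y$ independently and
uniformly, and set $s_I = Y$.  Draw the other messages independently from $R$
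in Experiment~0, and from $R + q (\delta_Y - U)$ in Experiment~1.  Run a
deterministic protocol for $j$ rounds, and let $T$ be the transcript.  If $\pi$
is the probability in Experiment~0 that client $I$ sends more than $\log n - a$
bits, then the relative entropy $D$ of $(I, Y, T)$ in Experiment~0 with respect
to Experiment~1 satisfies
\[D \leq \frac{m q^2}{w^2}
+ m q \left( \frac{4 b}{w} \left( \pi + \frac{q n}{w 2^a} \right)
+ 2^{1 - b} \right)\ .\]
\end{lem}

\begin{pf}
Given $I$ and $Y$, a possible transcript's probability is the product of the
probabilities of the other clients' cells.  Therefore
\[D = \Ex_0 \Biggl[ \sum_{i \neq I} - \ln (1 + u_i) \Biggr]\ ,
\quad \mbox{where} \quad
u_i = q\,\frac{\delta_Y (A_i) - U (A_i)}{R (A_i)}\]
and the subscript on $\Ex$ indicates the experiment.

Fix $I$, $Y$, a client $i \neq I$ and all the messages except $s_i$.  Each
possible cell $A$ of client $i$ occurs with probability $R (A)$ and these cells
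partition the messages, so $u_i$ has mean 0.  We may thus replace
$- \ln (1 + u_i)$ by $u_i - \ln (1 + u_i)$.  Recall that $u - \ln (1 + u)$ is
at most $u^2$ for $u \geq - 1 / 2$ and at most $u$ for $u \geq 0$.  For the
cells not containing $Y$ we have $- q / w \leq u_i \leq 0$, so together they
contribute at most $q^2 / w^2$ to the mean.  For the cell $A$ containing $Y$ we
have $0 \leq u_i \leq q / R (A)$, so it contributes at most
$q \min (1, q / R (A)) \leq q\,\phi (A)$, where
\[\phi (A) = \min \left( 1, \frac{q n}{w |A|} \right)\ .\]
This cell is the one client $i$ would have if it too held $Y$.  Hence,
\begin{equation}
\label{two}
D \leq \frac{m q^2}{w^2} + m q\,\Ex_2 [\phi (A_J)]\ ,
\end{equation}
where in Experiment~2 we give $Y$ to two distinct random clients $I$ and $J$
and draw the other messages from $R$.

We next remove the second copy of $Y$.  Let $N$ be the number of clients other
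than $J$ that hold $Y$, and let $\nu = (m - 1) R (Y) \geq w / 2$.  The
probability of any triple $(J, Y, S)$ in Experiment~2 is $N / \nu$ times its
probability in Experiment~0, with $J$ in the role of $I$.  In Experiment~2,
given $Y$, the variable $N - 1$ is binomial with mean at most $\nu$, so $2^N$
has mean at most $2 e^\nu \leq 2^{1 + 2 \nu}$.  By Markov's Inequality,
$N / \nu > 4 b / w$ with probability at most
$2^{1 - (4 b / w - 2) \nu} \leq 2^{1 - b}$.  Since $\phi \leq 1$,
\begin{equation}
\label{one}
\Ex_2 [\phi (A_J)] \leq \frac{4 b}{w}\,\Ex_0 [\phi (A_I)] + 2^{1 - b}\ .
\end{equation}

Finally, in Experiment~0, fix $I$ and the other clients' messages.  Each
possible cell $A$ of client $I$ occurs with probability $|A| / n$, so it
contributes at most $q / w$ to the mean of $\phi (A_I)$.  By the Kraft
Inequality, at most $n / 2^a$ cells have codewords of length at most
$\log n - a$.  Thus, $\Ex_0 [\phi (A_I)] \leq \pi + q n / (w 2^a)$.  Combining
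this with (\ref{two}) and~(\ref{one}) proves the lemma.
\qed
\end{pf}

We apply the lemma to a sequence containing messages at $r$ levels of
popularity.  Suppose that, before round $j$, the server cannot tell clients at
level $j$ from clients with random messages.  Long replies from the former are
wasteful, so it can rarely afford long replies from the latter.  By the lemma,
it then cannot recognize level $j + 1$ before round $j + 1$.  In the last round
it has to accept long replies, and pays for them at level $r$.

\begin{thm}
\label{lower}
There is an absolute constant $C$ such that, if $m \geq n$, $r \geq 2$ and
$\log^{(r)} n \geq C$, then every randomized $r$-round protocol has redundancy
at least
\[\log^{(r)} n - \log \frac{m}{n} - 10 \log^{(r + 1)} n\ .\]
\end{thm}

\begin{pf}
Write $\lambda = \lambda_r$ and suppose a protocol has redundancy
$\rho < \lambda - \log (m / n) - 10 \log \lambda$.  Constant sequences show
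that $\rho \geq 0$, so $m / n \leq 2^\lambda = \lambda_{r - 1}$.  Several
inequalities below require some $\lambda_j$ with $j \leq r$ to exceed an
absolute constant; they hold because $\lambda_j \geq \lambda \geq C$.

We first define a random sequence.  Let $w = 1 / \lambda$ and, for
$1 \leq j < r$, let
\[w_j = 1 / \lambda_{j + 1}\ , \qquad
n_j = \lceil n 2^{- \lambda_j / 2} \rceil\ .\]
Let
\[w_r = 1 - w - \sum_{j < r} w_j \geq 1 - 3 / \lambda\ , \qquad
n_r = \lceil m \lambda^8 2^{- \lambda} \rceil\ .\]
Level $j$ consists of $n_j$ \emph{slots}, each with weight $q_j = w_j / n_j$.
For every $j \leq r$,
\begin{equation}
\label{sizes}
n_j \geq \sqrt{n} \quad \mbox{and} \quad
m q_j \leq 2^{\lambda_j} / \lambda_j^8\ .
\end{equation}
For $j = r$ the first inequality uses $2^\lambda \leq \log n$, and for $j < r$
the second uses $m q_j \leq (m / n) 2^{\lambda_j / 2} \leq \lambda_j
2^{\lambda_j / 2}$.  Independently, each slot is left blank with probability
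$w$ and is otherwise filled with a uniformly random message.  Each client then
independently picks no slot with probability $w$, and picks each slot with
probability equal to its weight.  A client that picks a filled slot takes that
slot's message.  Every other client takes its own uniformly random message.
Given the slots, the messages are independent with a common distribution $P$
that gives every message probability at least $w / n$.

Fix the protocol's coins so that the number of bits per message minus $H$ has
mean at most $\rho$ for this random sequence.  Let $I$ be a uniformly random
client and let $\ell_j$ be the number of bits it sends in the first $j$ rounds.
We write $\Pr_*$, $\Pr_j$ and $\Pr_j'$ for probabilities conditioned on client
$I$ picking, respectively, no slot, a filled slot at level $j$ and a blank slot
at level $j$.

We now bound how often clients with popular messages send many bits.  Let
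$X = \ell_r - \log (1 / P (s_I))$.  By Gibbs' Inequality,
$H \leq \frac{1}{m} \sum_i \log (1 / P (s_i))$, so $\Ex [X] \leq \rho$.  Fixing
$I$, the slots and the other clients' messages, the Kraft Inequality gives
$\Ex [2^{- X}] \leq 1$.  Since $\max (X, 0) \leq X + 2^{- X}$, it follows that
$\Ex [\max (X, 0)] \leq \rho + 1$.  Client $I$ picks a filled slot at level $j$
with probability $(1 - w) w_j$, in which case $P (s_I) \geq q_j$.  Therefore,
for every $t$,
\begin{equation}
\label{waste}
(1 - w)\,w_j\,{\Pr}_j [\ell_j > t] \left( t - \log \frac{1}{q_j} \right)
\leq \rho + 1\ .
\end{equation}

We claim that, for $1 \leq j \leq r$,
\begin{itemize}
\item[(a)] the distributions of $\ell_j$ under $\Pr_j$ and $\Pr_*$ are within
total variation distance $1 / \lambda_j$;
\item[(b)] if $j < r$, then
$\Pr_* [\ell_j > \log n - \lambda_j / 4] \leq \lambda_{j + 1}^3 / \lambda_j$.
\end{itemize}
Statement (a) holds for $j = 1$, because $\ell_1$ depends only on the pair
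$(I, s_I)$, which is uniform in both cases.

Suppose (a) holds for some $j < r$, and let $t = \log n - \lambda_j / 4$.  Then
\[t - \log (1 / q_j)
\geq \lambda_j / 4 - 1 - \log \lambda_{j + 1}
\geq \lambda_j / 5\ .\]
By (a) and~(\ref{waste}), and since $\rho \leq \lambda \leq \lambda_{j + 1}$,
\[{\Pr}_* [\ell_j > t]
\leq \frac{1}{\lambda_j}
+ \frac{5 (\rho + 1) \lambda_{j + 1}}{(1 - w) \lambda_j}
\leq \frac{\lambda_{j + 1}^3}{\lambda_j}\ ,\]
which is (b) for $j$.

Now suppose $2 \leq j \leq r$ and (b) holds for $j - 1$.  We prove (a) for $j$
by comparing both $\Pr_*$ and $\Pr_j$ to $\Pr_j'$.  Let $B$ be the fraction of
slots at level $j$ that are blank.  The joint distribution of the slots, $I$
and $S$ under $\Pr_j'$ has density $B / w$ with respect to that under $\Pr_*$.
Their distance is thus at most
\begin{equation}
\label{blank}
\Ex\,|B / w - 1| \leq (w n_j)^{- 1 / 2} \leq n^{- 1 / 5}\ .
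\end{equation}
Next, condition on which slot client $I$ picks and on the states of all the
other slots.  This information has the same distribution under $\Pr_j'$ and
$\Pr_j$.  Given it, $\Pr_j'$ and $\Pr_j$ are Experiments 0 and~1 of
Lemma~\ref{popular}, where $q = q_j \leq w / 2$ and $R$ is what $P$ would be if
client $I$'s slot were blank.

Write $z = \lambda_j$, so that $\lambda_{j - 1} = 2^z$, $1 / w \leq z$ and
$m \geq n \geq 2^{2^z}$.  Apply the lemma to the first $j - 1$ rounds, with
$a = 2^z / 4$ and $b = z$.  By (b) and~(\ref{blank}), the average of $\pi$ over
the conditioning is at most $z^3 2^{- z} + n^{- 1 / 5}$.  By~(\ref{sizes}) we
have $q n \leq q m \leq 2^z / z^8$, so $n^{- 1 / 5}$, $q n / (w 2^a)$ and
$m q^2 / w^2$ are all doubly exponentially small in $z$.  The average of $D$ is
therefore at most
\[\frac{1}{z^3}
+ \frac{2^z}{z^8} \left( 4 z^2 \cdot 2 z^3 2^{- z} + 2^{1 - z} \right)
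\leq \frac{10}{z^3}\ .\]
The value of $\ell_j$ is determined by $I$, $s_I$ and the transcript of the
first $j - 1$ rounds.  By Pinsker's and Jensen's Inequalities, its
distributions under $\Pr_j'$ and $\Pr_j$ are within distance $\sqrt{5 / z^3}$.
Since $\sqrt{5 / z^3} + n^{- 1 / 5} \leq 1 / z$, this proves (a) for $j$ and
completes the induction.

To finish, let $t = \log n - \log \lambda$.  Under $\Pr_*$, the message $s_I$
is uniform and independent of the others, so $\Pr_* [\ell_r \leq t] \leq
1 / \lambda$ by the Kraft Inequality.  By (a), $\Pr_r [\ell_r > t] \geq
1 - 2 / \lambda$.  Moreover, $t - \log (1 / q_r)$ is at least
\[G = \lambda - \log (m / n) - 9 \log \lambda - 2\ ,\]
and $0 \leq \rho < G \leq \lambda$.  Thus, (\ref{waste}) gives
\[\rho + 1
\geq \left( 1 - \frac{1}{\lambda} \right) \left( 1 - \frac{3}{\lambda} \right)
\left( 1 - \frac{2}{\lambda} \right) G
\geq G - 6\ .\]
That is, $\rho \geq \lambda - \log (m / n) - 9 \log \lambda - 9$, which
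contradicts our assumption.
\qed
\end{pf}

Theorems~\ref{upper} and~\ref{lower} depend on $m / n$ in the same way, so they
determine the number of rounds for every $m \geq n$.

\begin{cor}
\label{rounds}
Let $c \geq 9$ be a constant and let $m \geq n \geq 2$.  The least number of
rounds with which a randomized protocol can have redundancy at most $c$ is
\[\max \left( 0, \log^* n - \log^* \frac{m}{n} \right) \pm O (1)\ ,\]
where the hidden constant depends only on $c$.
\end{cor}

\begin{pf}
For the upper bound, take the least $r \geq 2$ with
$\lambda_{r - 1} \leq 2 m / n$.  Then $\lambda_{r - 1} \geq 1$, and
Theorem~\ref{upper} gives redundancy at most $\log 3 + 7 < 9$.  If $r > 2$,
then $\lambda_{r - 2} > 2 m / n$ and so $\log^* n \geq r - 2 + \log^* (m / n)$.

For the lower bound, consider an $r$-round protocol with redundancy at most
$c$.  We may assume $r \geq 2$, by adding an idle round, and $r < \log^* n$.
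Theorem~\ref{lower} implies $\lambda_r \leq 2 \log (m / n) + O (1)$, so
$\log^* n = r + \log^* \lambda_r \leq r + \log^* (m / n) + O (1)$.
\qed
\end{pf}

Gagie~\cite{Gag05} extended his lower bound to replies that are not
self-delimiting by prefixing each reply with its length.  That step can cost
$\Theta (\log \log n)$ bits per reply, so it is not available here, and we claim
Theorem~\ref{lower} only for self-delimiting replies.

\section{List decoding and parallel communication}
\label{decoding}

We saw in Section~\ref{sampling} that deterministic batching has redundancy at
least $\log n - \log r$.  Without randomness, partial replies help a great
deal, although they do not come close to replacing it.  In the protocol below,
clients send hash values a piece at a time, as in interactive Slepian--Wolf
coding (see, e.g.,~\cite{Koz15}).  Because they use different hash functions,
the server can find the popular messages by list decoding~\cite{Eli57}.  The
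protocol is not explicit and we make no claim about its running time.  In the
lower bound, we make clients agree by giving each the first available message
in a common random order, as in Broder's min-wise hashing~\cite{Bro97}.

\begin{thm}
\label{deterministic}
Let $m \geq n \geq 4$ and $r \geq 1$.  The least redundancy of a deterministic
$r$-round protocol is $(\log n) / r \pm O (\log \log n)$, where the hidden
constant is absolute.
\end{thm}

\begin{pf}
Write $L = \log n$.  For the lower bound, run a protocol on a uniformly random
sequence $S'$.  Let $A_i^j$ be client $i$'s cell after $j$ rounds and let
\[t_j = \frac{1}{m} \sum_{i = 1}^m \Ex \left[ \log \frac{n}{|A_i^j|} \right]\ .\]
Since $t_0 = 0$ and $t_r = L$, there is a $j$ with
$t_j - t_{j - 1} \geq L / r$.  Each client's replies form a prefix-free code
for its cells so, by Shannon's lower bound, the clients are expected to send at
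least $m t_j$ bits in the first $j$ rounds.

Now put the $n$ messages in an independent, uniformly random order and let
$s_i$ be the first element of $A_i^{j - 1}$.  The sequences $S$ and $S'$ produce
the same transcript for $j - 1$ rounds and, given that transcript, $s_i$ and
$s_i'$ are both uniform in $A_i^{j - 1}$.  Client $i$'s next reply depends only
on the transcript and its own message.  Thus, the clients are also expected to
send at least $m t_j$ bits for $S$.  On the other hand, given the transcript,
the expected rank of $s_i$ in the order is
$(n + 1) / (|A_i^{j - 1}| + 1) \leq n / |A_i^{j - 1}|$.  There is a distribution
giving the message of rank $k$ probability at least $1 / (k (1 + \ln n))$ so,
by Gibbs' and Jensen's Inequalities,
$\Ex [H] \leq t_{j - 1} + \log (1 + \ln n)$.  The redundancy is therefore at
least $L / r - \log (1 + \ln n)$.

For the upper bound, let $\kappa = \lceil \log L \rceil + 1$ and
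$\Delta = \lceil L / r \rceil + \kappa$.  Call a $\Delta$-bit string a
\emph{digit} if it does not start with $\kappa$ 0s.  There are
$\beta = 2^\Delta (1 - 2^{- \kappa}) \geq 2^{\lceil L / r \rceil}$ digits.  Let
$h = \lceil L / \log \beta \rceil \leq \min (r, 2 L)$.  Since
$\Delta - \log \beta \leq 1 / L$, any $j \leq h$ digits occupy at most
$j \log \beta + 2$ bits.

Each client has its own injective map from messages to strings of $h$ digits.
We choose these maps to have the following property.  Let $1 \leq j < h$, let
$F$ be any set of messages and, for each $i$, let $A_i$ be the set of messages
whose images under client $i$'s map start with some given $j$ digits, which may
depend on $i$.  Then
\begin{equation}
\label{list}
\sum_{i = 1}^m |A_i \cap F| \leq \frac{2 m |F|}{\beta^j} + 3 m L\ .
\end{equation}
To see this is possible, choose the maps independently and uniformly.  A fixed
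set of $k$ messages lies in $A_i$ with probability at most $\beta^{- j k}$.
Summing over the subsets of $F$ gives
$\Ex [2^{|A_i \cap F|}] \leq (1 + \beta^{- j})^{|F|} \leq 2^{2 |F| / \beta^j}$
so, by Markov's Inequality, (\ref{list}) fails with probability at most
$n^{- 3 m}$.  As $\beta^j < n$, there are fewer than
$n \cdot 2^n \cdot n^m \leq n^{3 m}$ choices of $j$, $F$ and the digits, so
suitable maps exist.

In round 1, every client is active and sends the first digit of its message's
image.  Before round $j + 1 \leq h$, let $A_i$ be the set of messages matching
active client $i$'s $j$ digits.  The server announces the set $F$ of messages
that lie in $A_i$ for at least $4 m / \beta^j$ active clients.  An active client
with $s_i \in F$ sends $\kappa$ 0s followed by the
$\lceil \log |A_i \cap F| \rceil$-bit index of $s_i$ in $A_i \cap F$, and
retires.  Every other active client sends its next digit.  These replies are
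self-delimiting, and the server knows $S$ after $h$ rounds.

Clients with the same message retire together.  Hence, if client $i$ sends
$j + 1 \geq 2$ digits, then $f_i < 4 m / \beta^j$.  It follows that every
client $i$ spends at most $\log (m / f_i) + \Delta + 4$ bits on digits.  It
remains to count the indices.  In one round, let $W$ be the sum of
$|A_i \cap F|$ over the active clients.  The definition of $F$ gives
$W \geq 4 m |F| / \beta^j$, so (\ref{list}) gives $W \leq W / 2 + 3 m L$, or
$W \leq 6 m L$.  Each client sends at most one index, and the sizes of the sets
indexed sum to at most $6 m L h \leq 12 m L^2$.  By Jensen's Inequality, the
indices and the 0s before them cost at most $\kappa + 1 + \log (1 + 12 L^2)$
bits per client on average.  The redundancy is thus $L / r + O (\log L)$.
\qed
\end{pf}

We have not shown that the number of rounds in Theorem~\ref{large} is optimal
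when $n$ is much larger than $m$.  Also, our protocols compete with the
empirical entropy, whereas Gagie's sequential conversion applies to every
dynamic instantaneous compression algorithm.  Random batches disturb the
locality that move-to-front compression exploits, for example, and we do not
know how many rounds are needed to match that algorithm to within $O (1)$ bits
per message.

\begin{ack}
The first step of Lemma~\ref{popular} bounds the effect of changing every
client's distribution by the effects of changing one client's message at a
time.  We take this plan from Jayram~\cite{Jay09} and from its use in
distributed estimation by Acharya, Canonne, Sun and Tyagi~\cite{ACST20}, who
work with Hellinger distance.
\end{ack}

\end{document}
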